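# Announced versus random carbon taxes: a dominance theorem for investment into durable abatement capital

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a random carbon tax can always be replaced by a deterministic tax that does at least as well. We work in the model of Colaneri, Frey and Köck, where a risk-neutral producer makes divisible and irreversible abatement investments subject to transaction costs. We take output to be fixed, the technology concave, the horizon infinite, and capital free of depreciation and noise.

For quadratic transaction costs, every adapted tax process is dominated by an explicit announced schedule. The schedule has the same expected present value and the same expected discounted revenue. It makes the producer pass every capital level no later than the expected passage time under the random tax, and it does not raise expected discounted emissions. It depends on the producer's technology and may contain one-off levies. For general convex costs, dominance holds for all technologies and tax processes if and only if marginal cost is convex in the time taken to install one unit of capital.

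In the quadratic case we prove three further results. Every random tax has the same discounted outcomes as a fixed schedule that is repealed at a random time. For bounded tax rates, the gain from our schedule is at most of order $\sqrt\kappa$ in the cost parameter $\kappa$. The best policy of a given present value can be taken deterministic and begins with a tax-free period. With depreciation we obtain dominance for a different measure of the size of the tax.

**Keywords:** Carbon taxes, Policy risk, Irreversible investment, Transaction costs, Optimal tax policy.

## 1. Introduction

A carbon tax works largely through investments that pay off over decades, and it is widely held that unpredictability weakens it. Colaneri, Frey and Köck [7] examine this belief in a continuous-time model of an electricity producer who builds up abatement capital gradually. In their experiments with fixed output, two Markov tax processes lead to higher mean emissions than deterministic taxes with the same expected average rate. They read this as evidence that randomness is generally harmful.

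It is not clear that a theorem lies behind these experiments. The obvious candidate, that a random tax achieves less abatement than its mean path, is false (Remark 2.3). The option to wait discourages investment, but capital installed in a high-tax scenario stays in place when the tax falls. A regulator who may randomize can moreover concentrate the tax on a few scenarios, release information gradually, or surprise the producer.

We show that the belief is correct, for durable capital and a large class of costs, once the tax is averaged in the right way. One should average it *at each level of installed capital*, not at each date. This gives an explicit deterministic schedule, and leads to the following results.

1. **Dominance (Theorem 3.3).** The schedule has the same expected present value and discounted revenue as the random tax. For quadratic transaction costs it passes every capital level no later than the certainty-equivalent passage time under the random tax. The tax process and the information flow are arbitrary, and the technology needs no curvature condition beyond concavity. We identify exactly the convex costs for which this holds. For every other convex cost there is a technology for which a coin toss beats all deterministic taxes of the same present value.
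2. **Tax risk is repeal risk (Theorem 4.1).** Under the same condition on costs, every random tax has the same discounted outcomes as a fixed schedule that is abolished at a random time. For quadratic costs the hazard rate of repeal, where it exists, is the interest rate times a squared coefficient of variation of the investment rate.
3. **The loss comes from transaction costs (Theorem 4.3).** For transaction costs $\kappa\gamma^2$ and bounded tax rates, the gain from our schedule is $O(\sqrt\kappa)$. Measured in this way, irreversibility alone does not make tax risk costly.
4. **Optimal policy (Theorem 5.1).** For quadratic costs, an announced schedule maximizes abatement among all adapted policies of a given present value. Every optimal policy leaves the producer untaxed until she has invested a positive amount.

These results assume fixed output, an infinite horizon, and capital without depreciation or noise. They therefore do not cover the parameter values simulated in [7]. The schedule is tailored to the producer, and it need not respect a cap on the tax rate. Section 6 shows what remains true with depreciation or a finite horizon.

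Section 2 sets up the producer's problem and Section 3 proves the dominance theorem. Section 4 analyzes the cost of tax risk, and Section 5 treats optimal policy. Section 7 concludes, and two technical proofs are given in the appendix.

### 1.1. Literature review

The closest work is [7], where random and deterministic taxes are compared numerically. Fuss et al. [9] and Yang et al. [22] study climate policy risk for indivisible projects, also numerically. Van Wijnbergen [21] discusses the pre-announcement of carbon taxes in a real options model.

The effect of risk on investment is known to be ambiguous; see Hartman [11], Abel [1], Pindyck [14], Caballero [5] and Abel and Eberly [3]. For tax risk in particular, see Hassett and Metcalf [12] and Stokey [20]. Rodrik [16] observed that the chance of a policy reversal acts like a tax on investment. Light [13] and Dekel, Quah and Sinander [8] develop monotone comparative statics with adjustment costs. These papers compare given environments, whereas we construct a dominating policy for an arbitrary random one.

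In other tax problems randomization can be valuable; see Stiglitz [18] and Shen and Kübler [17]. Choi, Schlom and Zhu [6] show that a principal who wants to trigger a single irreversible investment reduces the dispersion of her policy. Their model has a binary state and no gradual adjustment.

We borrow four ideas. The first order condition is that of the $q$-theory of investment [2]. Describing irreversible investment by the passage times of capital levels is standard in singular control [4, 14, 15]. Averaging with respect to an occupation measure underlies Markovian projection [10]. The use of a discount factor in the role of a probability is familiar from intertemporal price discrimination [19]. Our contribution is to average the producer's *incentive constraint* so that the result can be implemented by a nonnegative deterministic tax.

## 2. The investment problem of the producer

We work on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbf P)$ satisfying the usual conditions. This space is part of the policy. The $\sigma$-field $\mathcal F_0$ need not be trivial, so lotteries at time zero are allowed. The interest rate is $r>0$.

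### 2.1. Technology and tax policy

We use the filter technology of [7] with fixed output, and we normalize the fuel input to one. With capital $x$ the producer emits at rate $e_0-e(x)$. Investing at rate $\gamma\ge0$ costs $c(\gamma)$ per unit of time, and
$$X_t=x_0+\int_0^t\gamma_s\,ds .$$

**Assumption 2.1.**

(i) The function $e:[x_0,\infty)\to[0,e_0]$ is $C^1$, concave and nondecreasing, and $f:=e'$ satisfies $f(x_0)>0$.

(ii) The function $c$ is $C^1$ and strictly convex, with $c(0)=0$, $c'(0)=1$ and $c'(\infty)=\infty$.

We write $m(x)=e(\infty)-e(x)$ for the emissions that can still be abated. Let $g(\lambda)$ be the maximizer of $\lambda\gamma-c(\gamma)$ over $\gamma\ge0$. Then $g=0$ on $[0,1]$ and $g=(c')^{-1}$ on $(1,\infty)$. In the *quadratic case* of [7],
$$c(\gamma)=\gamma+\kappa\gamma^2,\qquad g(\lambda)=\frac{(\lambda-1)^+}{2\kappa}.$$

A *tax policy* is an adapted, right-continuous, nondecreasing process $L$ with $L_{0-}=0$ and finite expected present value
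$$B(L)=\mathbb E\int_{[0,\infty)}e^{-rt}\,dL_t .$$
A tax rate process $\tau$ corresponds to $dL_t=\tau_t\,dt$. In that case $rB(L)$ is the discounted version of the expected average tax rate that is held fixed in [7]. A jump of $L$ is a one-off levy proportional to the current emission rate. A deterministic policy is called a *schedule*.

### 2.2. Optimal investment

A strategy is admissible if it is progressively measurable and nonnegative, with $\mathbb E\int_0^\infty e^{-rt}c(\gamma_t)dt<\infty$. Up to a constant, the producer's expected profit is
$$J(\gamma)=\mathbb E\int e^{-rt}e(X_t)\,dL_t-\mathbb E\int_0^\infty e^{-rt}c(\gamma_t)\,dt .$$
The marginal value of capital is the càdlàg process
$$\lambda_t=\mathbb E\Big[\int_{(t,\infty)}e^{-r(s-t)}f(X_s)\,dL_s\,\Big|\,\mathcal F_t\Big].\tag{2.1}$$

**Lemma 2.2.** *For each tax policy there is an optimal strategy, unique up to null sets. A progressively measurable $\gamma\ge0$ with finite $X$ is optimal if and only if $\gamma=g(\lambda)$ almost everywhere. Under the optimal strategy, almost surely $f(X_t)>0$ for all $t$.*

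The proof is in Appendix A. From now on $X$ denotes optimal capital, and we use the càdlàg version $\gamma_t=g(\lambda_t)$. Expected discounted abatement is
$$A(L)=\mathbb E\int_0^\infty e^{-rt}\big(e(X_t)-e(x_0)\big)dt .$$
Expected discounted emissions equal $(e_0-e(x_0))/r-A(L)$.

**Remark 2.3.** The mean path is not a valid benchmark. A constant tax $\bar\tau\in(0,r/f(x_0)]$ gives $\lambda\le1$, so it induces no investment. Now impose the constant tax $\bar\tau/p$ with probability $p<\bar\tau f(x_0)/r$, and no tax otherwise. This policy has the same mean path, and it induces investment with probability $p$.

## 3. Random taxes and announced schedules

### 3.1. Capital as a clock

For $y\ge x_0$ define the passage time and its expected discount factor by
$$\theta_y=\inf\{t\ge 0:X_t>y\},\qquad D(y)=\mathbb E\,e^{-r\theta_y}.$$
Both are right-continuous in $y$. Since $t>\theta_y$ if and only if $X_t>y$,
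$$A(L)=\frac1r\int_{x_0}^\infty f(y)D(y)\,dy .\tag{3.1}$$

The *tax distribution* of a policy records the capital levels at which the tax is levied. It is the measure
$$\mu(dy)=\mathbb E\int e^{-rt}\mathbf 1_{\{X_t\in dy\}}\,dL_t .$$
Its total mass is $B(L)$, and expected discounted revenue is $\int(e_0-e)\,d\mu$. By Lemma 2.2 it is carried by $\{f>0\}$. We put
$$P(y)=\int_{(y,\infty)}f\,d\mu .\tag{3.2}$$

The relevant condition on costs is
$$1/g\ \text{ is convex on }(1,\infty).\tag{C}$$
Equivalently, the marginal cost $c'(1/s)$ is convex in the time $s$ taken to install one unit of capital. Condition (C) holds for $c(\gamma)=\gamma+\kappa\gamma^p$ with any $p>1$. It fails when marginal cost has two nearly flat tiers, such as regular work and overtime.

**Lemma 3.1.** *For every tax policy the following hold.*

*(i) $P(y)=\mathbb E[e^{-r\theta_y}\lambda_{\theta_y};\,\theta_y<\infty]\ge D(y)$.*

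*(ii) Under (C), if $x_0\le a\le b$ and $D(b)>0$, then*
$$D(a)-D(b)\ \ge\ \int_a^b\frac{rD(y)}{g\big(P(y)/D(y)\big)}\,dy,\tag{3.3}$$
*with the convention $1/0=\infty$.*

*Proof.* (i) Let $K_t=\int_{[0,t]}e^{-rs}f(X_s)dL_s$. Then $e^{-rt}\lambda_t=\mathbb E[K_\infty|\mathcal F_t]-K_t$. By optional sampling, the expectation in (i) equals $\mathbb E[K_\infty-K_{\theta_y}]=P(y)$. On $\{\theta_y<\infty\}$ the rate $\gamma$ is positive at times arbitrarily close to $\theta_y$ from the right. Hence $\lambda_{\theta_y}\ge1$, which gives $P\ge D$.

(ii) If $\gamma_t>0$, then $\theta_{X_t}=t$ by right-continuity of $\gamma$. The substitution $y=X_t$ therefore gives, path by path,
$$e^{-r\theta_a}-e^{-r\theta_b}\ \ge\ \int_{\theta_a}^{\theta_b}re^{-rt}\mathbf 1_{\{\gamma_t>0\}}dt=\int_a^b\frac{re^{-r\theta_y}}{g(\lambda_{\theta_y})}\mathbf 1_{\{\theta_y<\infty\}}\,dy .\tag{3.4}$$
Let $\mathbf Q_y$ be the probability measure with density $e^{-r\theta_y}/D(y)$. By (i), the $\mathbf Q_y$-mean of $\lambda_{\theta_y}$ is $P(y)/D(y)$. The last integrand in (3.4) has expectation $rD(y)\,\mathbb E^{\mathbf Q_y}[1/g(\lambda_{\theta_y})]$. Jensen's inequality now gives (3.3). ∎

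### 3.2. The matching schedule

**Lemma 3.2.** *Let $\mu$ be a finite measure on $[x_0,\infty)$ carried by $\{f>0\}$, and define $P$ by (3.2).*

*(i) The equation*
$$\frac{d}{dt}\hat X_t=g\big(e^{rt}P(\hat X_t)\big)\ \text{ a.e.},\qquad\hat X_0=x_0,\tag{3.5}$$
*has a unique locally Lipschitz solution. Let $P_n$ be nonnegative, nonincreasing and uniformly bounded, and suppose that $P_n(y)\to P(y)$ at every continuity point $y>x_0$ of $P$. Then solutions of (3.5) with $P_n$ in place of $P$ converge locally uniformly to $\hat X$.*

*(ii) Let $\hat t(y)=\inf\{t\ge0:\hat X_t\ge y\}$ and*
$$\hat L_t=\int e^{r\hat t(y)}\mathbf 1_{\{\hat t(y)\le t\}}\,\mu(dy).\tag{3.6}$$
*Then $\hat X$ is optimal under the schedule $\hat L$, and the tax distribution of $\hat L$ is $\mu$.*

*Proof.* Part (i) is proved in Appendix B.

For (ii), suppose that $\mu([y,\infty))>0$. Then $P$ is bounded away from zero on $[x_0,y)$, and $g(\infty)=\infty$ gives $\hat t(y)<\infty$. So $\hat t$ is finite $\mu$-almost everywhere, and $e^{-rt}d\hat L_t$ is the image of $\mu$ under $\hat t$. Since $\hat X_{\hat t(y)}=y$, the tax distribution along $\hat X$ is $\mu$.

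Moreover, $\hat t(y)>t$ if and only if $y>\hat X_t$. Formula (2.1) therefore becomes $\hat\lambda_t=e^{rt}P(\hat X_t)$. Thus (3.5) is the optimality condition of Lemma 2.2. ∎

If $\mu$ is the tax distribution of $L$, we call $\hat L$ the *matching schedule* of $L$. It is a function of calendar time, announced at date zero, and it does not react to the producer's actions. Quantities that refer to it carry a hat.

### 3.3. The dominance theorem

**Theorem 3.3.** *Fix $r$, $x_0$ and a cost function $c$ as in Assumption 2.1. The following are equivalent.*

*(a) Condition (C) holds.*

*(b) For every technology as in Assumption 2.1 and every tax policy $L$, the matching schedule, which has the same present value and discounted revenue as $L$, satisfies*
$$\hat\theta_y\ \le\ -\frac1r\log\mathbb E\,e^{-r\theta_y}\qquad\text{for all }y\ge x_0 .\tag{3.7}$$

*(c) For every such technology and every tax policy $L$, there is a schedule $L'$ with $B(L')\le B(L)$ and $A(L')\ge A(L)$.*

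*In particular, (b) and (c) hold in the quadratic case.*

*Proof.* (a)⇒(b). We claim that
$$\psi(t):=D(\hat X_t)-e^{-rt}\le0\qquad\text{for all }t\ge0 .\tag{3.8}$$
Clearly $\psi(0)\le0$. Suppose that $\psi(t_1)>0$, and let $t_0=\sup\{t\le t_1:\psi(t)\le0\}$. Since $D(\hat X_t)$ is nonincreasing in $t$, we have $\psi(t_0)\le0$. Hence $t_0<t_1$, and $\psi>0$ on $(t_0,t_1]$.

On this interval Lemma 3.1(i) gives
$$e^{rt}P(\hat X_t)>P(\hat X_t)/D(\hat X_t)\ge1 .$$
So the speed $g(e^{rt}P(\hat X_t))$ is positive and at least $g(P(\hat X_t)/D(\hat X_t))$. Apply (3.3) and substitute $y=\hat X_t$:
$$D(\hat X_{t_0})-D(\hat X_{t_1})\ge\int_{t_0}^{t_1}rD(\hat X_t)\frac{g(e^{rt}P(\hat X_t))}{g\big(P(\hat X_t)/D(\hat X_t)\big)}dt\ge\int_{t_0}^{t_1}re^{-rt}dt .$$
This says that $\psi(t_1)\le\psi(t_0)\le0$, a contradiction. So (3.8) holds.

If $\hat\theta_y<\infty$, take $t=\hat\theta_y$ in (3.8) to obtain $D(y)\le e^{-r\hat\theta_y}$. If $\hat\theta_y=\infty$, then $D(y)\le D(\hat X_t)\le e^{-rt}$ for all $t$, so $D(y)=0$. Hence $D\le\hat D$, which is (3.7).

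(b)⇒(c) follows from (3.1).

(c)⇒(a). Suppose that (C) fails. Since $1/g$ is continuous, there are $\ell_1,\ell_2>1$ with mean $\ell$ such that
$$\frac1{2g(\ell_1)}+\frac1{2g(\ell_2)}<\frac1{g(\ell)} .$$
For $k>1$ let $Z^k_t=x_0+\int_0^tg(ke^{rs})ds$. Let $d_k(y)$ be the discount factor at the time when $Z^k$ passes $y$. Then
$$d_k(y)=1-\frac{r(y-x_0)}{g(k)}+o(y-x_0)\qquad\text{as }y\downarrow x_0 .$$
So there is $y_1>x_0$ with
$$\Delta:=\int_{x_0}^{y_1}\Big(\tfrac12d_{\ell_1}+\tfrac12d_{\ell_2}-d_\ell\Big)dy>0 .$$
Choose a technology with $f=1$ on $[x_0,y_1]$ and $\int_{y_1}^\infty f<\Delta$.

Let $L^i$ be the schedule of Lemma 3.2 for a mass $\ell_i$ at $y_1$. It induces the path $Z^{\ell_i}\wedge y_1$. Let $L$ select $L^1$ or $L^2$ by a fair coin at time zero. Then $B(L)=\ell$ and $rA(L)=\int_{x_0}^{y_1}d_\ell+\Delta$.

Any schedule $L'$ with $B(L')\le\ell$ has $\lambda_t\le\ell e^{rt}$, so its capital path lies below $Z^\ell$. By (3.1),
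$$rA(L')\le\int_{x_0}^{y_1}d_\ell+\int_{y_1}^\infty f<rA(L).$$
Thus (c) fails. ∎

The conclusion persists if society discounts emissions at a lower rate than the producer, or not at all.

**Corollary 3.4.** *Under (C), $\hat\theta_y\le\mathbb E\,\theta_y$ for every $y$. For every $\beta\in[0,r]$,*
$$\int_0^\infty e^{-\beta t}m(\hat X_t)\,dt\ \le\ \mathbb E\int_0^\infty e^{-\beta t}m(X_t)\,dt .$$

*Proof.* The quantity $\int_0^\theta e^{-\beta t}dt$ is a convex decreasing function of $e^{-r\theta}$. By (3.7) and Jensen's inequality, $\int_0^{\hat\theta_y}e^{-\beta t}dt\le\mathbb E\int_0^{\theta_y}e^{-\beta t}dt$. For $\beta=0$ this is the first claim. Integrating against $f(y)dy$ gives the second. ∎

**Remark 3.5.** One-off levies can be avoided at an arbitrarily small loss in $A$. Let $\mu_n$ have density $n(P(y)-P(y+1/n))/f(y)$ on $\{f>0\}$. Its mass is at most $B(L)$ because $f$ is nonincreasing. Its schedule (3.6) is absolutely continuous, so it is given by an ordinary tax rate. Here $P_n(y)=n\int_y^{y+1/n}P$, and the induced paths converge to $\hat X$ by Lemma 3.2(i).

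## 4. The cost of tax risk

### 4.1. Tax risk as repeal risk

A *repeal policy* has the form $L^\circ_{t\wedge R}$. Here $L^\circ$ is deterministic, $R$ is a random time, and the producer observes only whether $R$ has occurred. This is a version of the tax reversal scenario of [7] in which the reversal is permanent.

**Theorem 4.1.** *Under (C), for every tax policy there is a repeal policy with the same function $D$ and the same tax distribution $\mu$. In particular, it has the same expected present value, discounted revenue and discounted emissions.*

*Proof.* If $D(x_0)=0$, a levy at time zero will do. Otherwise let $y^*=\sup\{y:D(y)>0\}$. For $y<y^*$ put
$$u(y)=g\Big(\frac{P(y)}{D(y)}\Big),\qquad\theta^\circ(y)=\int_{x_0}^y\frac{dz}{u(z)},\qquad S(y)=e^{r\theta^\circ(y)}D(y).$$
By (3.3), $\theta^\circ$ is finite and
$$dS=e^{r\theta^\circ}\Big(dD+\frac{rD}{u}\,dy\Big)\le0 .$$
So $S$ is nonincreasing and right-continuous, with values in $(0,1]$.

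Let $T^\circ=\theta^\circ(y^*-)$. Since $u$ is locally bounded, $\theta^\circ$ has a locally Lipschitz inverse $X^\circ$ on $[0,T^\circ)$, and $\dot X^\circ=u(X^\circ)$ almost everywhere. Choose a random time $R\le T^\circ$ with
$$\mathbf P(R>t)=S(X^\circ_t)\qquad\text{for }t<T^\circ .$$
If $D(y^*-)>0$, then $y^*$ and $T^\circ$ are finite, and we set $\theta^\circ(y^*)=T^\circ$ and $X^\circ_{T^\circ}=y^*$. If $D(y^*-)=0$, then either $T^\circ=\infty$ or $R<T^\circ$ almost surely. In all cases $X^\circ_{t\wedge R}$ is well defined.

Put $D(x_0-)=1$. A level $y$ with $D(y-)=0$ is almost surely never reached under the original policy. Hence $\mu$ is carried by $\{y:D(y-)>0\}$. On this set,
$$\mathbf P(R\ge\theta^\circ(y))=e^{r\theta^\circ(y)}D(y-).$$
Let $dL^\circ$ be the image of $\mu(dy)/D(y-)$ under $\theta^\circ$.

Consider the policy $L^\circ_{t\wedge R}$ and the capital path $X^\circ_{t\wedge R}$. By the last display their tax distribution is $\mu$. The expected discount factor at passage of a level $y<y^*$ is $e^{-r\theta^\circ(y)}S(y)=D(y)$, and higher levels are never passed. The marginal value (2.1) vanishes on $\{R\le t\}$. On $\{R>t\}$ it equals
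$$\frac{e^{rt}P(X_t^\circ)}{S(X_t^\circ)}=\frac{P(X_t^\circ)}{D(X_t^\circ)} .$$
The investment rate $u(X^\circ_t)\mathbf 1_{\{R>t\}}$ therefore equals $g(\lambda_t)$, and it is optimal by Lemma 2.2. ∎

In the quadratic case the hazard rate of $R$ can be read off from the producer's behaviour under the original policy. Regard $X$ and $\gamma$ as random variables under the probability measure $re^{-rt}dt\otimes\mathbf P$, and denote their moments by a bar.

**Corollary 4.2.** *In the quadratic case the following hold.*

*(i) The repeal policy also has the same expected discounted investment cost as $L$.*

*(ii) On any interval in $(x_0,y^*)$ where $D$ is absolutely continuous, the hazard rate of $R$ at time $\theta^\circ(y)$ is, for almost every $y$,*
$$r\;\frac{\overline{\operatorname{Var}}(\gamma\mid X=y)}{\bar{\mathbb E}[\gamma\mid X=y]^2}.\tag{4.1}$$

*(iii) $A(\hat L)>A(L)$ unless $\gamma$ is almost everywhere a deterministic function of $X$.*

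*Proof.* The law of $X$ is $-dD$. We have $\gamma\lambda=\gamma+2\kappa\gamma^2$. The substitution $y=X_t$ and Lemma 3.1(i) therefore give
$$\bar{\mathbb E}[\gamma;X\in dy]=rD\,dy,\qquad\bar{\mathbb E}[\gamma^2;X\in dy]=\frac{r(P-D)}{2\kappa}\,dy .\tag{4.2}$$
So the investment cost is $\frac12\int(D+P)dy$, which proves (i).

For (ii), note that $u=(P-D)/(2\kappa D)$. By (4.2), the first two conditional moments of $\gamma$ are $rD/|D'|$ and $rDu/|D'|$. The hazard rate is $-uS'/S=u|D'|/D-r$, and this equals (4.1).

For (iii), suppose that $A(\hat L)=A(L)$. Both $D$ and $\hat D$ vanish where $f$ does. So (3.1), the inequality $D\le\hat D$ and right-continuity give $D=\hat D$. By (4.2), the conditional variance of $\gamma$ given $X$ is then the same under $L$ and $\hat L$. Under $\hat L$ it is zero, because $\hat X$ is injective outside its intervals of constancy. ∎

### 4.2. The role of transaction costs

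**Theorem 4.3.** *In the quadratic case let $dL_t=\tau_tdt$ with $0\le\tau\le\tau^{\max}$, and put*
$$\varphi(y)=1+2\sqrt{\kappa\,\tau^{\max}m(y)} .$$
*Then $D\le\hat D\le\varphi D$, and hence*
$$A(L)\le A(\hat L)\le\varphi(x_0)A(L).$$
*The supremum of $\hat D(x_0)/D(x_0)$ over such policies tends to $\varphi(x_0)$ as $r\to0$. For fixed $r<\tau^{\max}f(x_0)$, it exceeds one by at least a constant times $\sqrt\kappa$ as $\kappa\to0$.*

*Proof.* We first show that $\lambda_t\le\varphi(X_t)$. Let $\zeta=\inf\{s\ge t:\lambda_s\le\varphi(X_s)\}$. On $[t,\zeta)$ we have $\gamma_s>\sqrt{\tau^{\max}m(X_s)/\kappa}$. Since $\varphi'=-f\sqrt{\kappa\tau^{\max}/m}$ on $\{f>0\}$, it follows that
$$\tau_sf(X_s)\le-\varphi'(X_s)\gamma_s\qquad\text{on }[t,\zeta).$$
Optional sampling gives
$$\lambda_t=\mathbb E\Big[\int_t^\zeta e^{-r(s-t)}\tau_sf(X_s)ds+e^{-r(\zeta-t)}\lambda_\zeta\mathbf 1_{\{\zeta<\infty\}}\,\Big|\,\mathcal F_t\Big]\le\varphi(X_t).$$
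By right-continuity this holds for all $t$ simultaneously. Lemma 3.1(i), applied to $\hat L$ and to $L$, now yields $\hat D\le P\le\varphi D$. The lower bound is Theorem 3.3.

For sharpness, consider the constant tax $\tau^{\max}$. Put $H(\lambda)=((\lambda-1)^+)^2/(4\kappa)$, so that $H'=g$. Since $\dot\lambda=r\lambda-\tau^{\max}f(X)$,
$$H(\lambda_0)\ge\int_0^t\gamma_s\big(\tau^{\max}f(X_s)-r\lambda_s\big)ds .$$
The path passes every $x$ with $\tau^{\max}f(x)>r$, since otherwise $\lambda$ would stay bounded away from one from above. For each such $x$,
$$H(\lambda_0)\ge\tau^{\max}\big(e(x)-e(x_0)\big)-r\varphi(x_0)(x-x_0).$$
Letting $r\to0$ and then increasing $x$ shows that $\lambda_0\to\varphi(x_0)$. For fixed $r<\tau^{\max}f(x_0)$ and a fixed such $x>x_0$, the right side has a positive limit as $\kappa\to0$. So $\lambda_0-1$ is at least of order $\sqrt\kappa$.

Finally, impose this tax with probability $1/\lambda_0$, and no tax otherwise. Then $D(x_0)=1/\lambda_0$ and $P(x_0)=1$. By (3.5), $\hat D(x_0)=1$, so the ratio equals $\lambda_0$. ∎

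Thus the gain from the matching schedule disappears in the real options limit $\kappa\to0$, although investment remains irreversible. The gain arises because a random tax makes the producer build quickly in some scenarios and slowly, or not at all, in others.

## 5. Optimal tax policy

The conclusion of [7] raises the question of how stringent a tax should be at the outset. We address it for a regulator who can commit and who faces a bound on the present value of the tax.

**Theorem 5.1.** *In the quadratic case fix $b>0$. Among all tax policies with $B(L)\le b$, abatement $A(L)$ is maximized by a schedule. For every maximizing policy there is $\varepsilon>0$ such that, almost surely, no tax is levied while $X_t\le x_0+\varepsilon$.*

*Proof.* Let $A^*(b)$ be the supremum. By Theorem 3.3 it is approached by the schedules of measures $\mu_n$ of mass at most $b$. A subsequence converges vaguely to a measure $\mu$ of mass at most $b$, from which we discard the part on $\{f=0\}$. Since $f$ is continuous and vanishes at infinity, $P_n\to P$ at the continuity points $y>x_0$ of $P$. By Lemma 3.2 and dominated convergence, the schedule of $\mu$ is optimal.

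The function $A^*$ is nondecreasing. It is concave, because policies can be mixed at time zero. It is strictly below $m(x_0)/r$, because the maximum is attained by a continuous path starting at $x_0$. It tends to $m(x_0)/r$ as $b\to\infty$, as one sees by placing the mass $b$ at any level where $f>0$. Hence $A^*$ is strictly increasing. With $k=A^*(b+1)-A^*(b)>0$, concavity gives
$$A^*(b)-A^*(b-a)\ge ka\qquad\text{for }0\le a\le b .\tag{5.1}$$

Now let $\mu$ be the tax distribution of any maximizer. Its matching schedule is also a maximizer, and $\hat\theta_{x_0}<\infty$ because $A^*(b)>0$. Put $a_\varepsilon=\mu([x_0,x_0+\varepsilon])$. Let $P^\varepsilon$ and $X^\varepsilon$ correspond to the restriction of $\mu$ to $(x_0+\varepsilon,\infty)$. Then $0\le P-P^\varepsilon\le f(x_0)a_\varepsilon$, and $P=P^\varepsilon$ from $x_0+\varepsilon$ on.

Where $\hat X_t>X^\varepsilon_t$ we have $P^\varepsilon(X_t^\varepsilon)\ge P^\varepsilon(\hat X_t)$. At almost all such times,
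$$\frac d{dt}(\hat X_t-X^\varepsilon_t)\le\frac{e^{rt}f(x_0)a_\varepsilon}{2\kappa}\,\mathbf 1_{\{\hat\theta_{x_0}\le t\le\hat\theta_{x_0+\varepsilon}\}} .$$
Since $\hat\theta_{x_0+\varepsilon}\downarrow\hat\theta_{x_0}$, it follows that $\sup_t(\hat X_t-X_t^\varepsilon)\le o(1)\,a_\varepsilon$ as $\varepsilon\to0$.

Removing the mass $a_\varepsilon$ therefore lowers abatement by at most $o(1)\,a_\varepsilon$. By (5.1) it lowers abatement by at least $ka_\varepsilon$. Hence $a_\varepsilon=0$ for small $\varepsilon$. ∎

In [7] the producer invests ahead of a random tax increase in order to hedge against it. Theorem 5.1 shows that an optimal policy always relies on investment ahead of the tax, and that no randomness is needed to obtain it.

## 6. Depreciation and finite horizons

### 6.1. Depreciation

With depreciation we use a different clock. The quantity that can be matched is then the income of abatement capital, that is, capital times its marginal tax saving.

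**Theorem 6.1.** *In the quadratic case let $dX_t=(\gamma_t-\delta X_t)dt$ with $\delta>0$ and $x_0>0$. Let $dL_t=\tau_tdt$ with $\tau$ bounded. Suppose that $e:[0,\infty)\to[0,\infty)$ is either concave and $C^1$ with $f>0$, or equal to $x^\alpha$ with $0<\alpha<1$. Then there is a deterministic cumulative tax $\hat L$ with*
$$\int e^{-rt}\hat X_tf(\hat X_t)\,d\hat L_t=\mathbb E\int e^{-rt}X_tf(X_t)\,dL_t$$
*and*
$$\int_0^\infty e^{-rt}e(\hat X_t)\,dt\ \ge\ \mathbb E\int_0^\infty e^{-rt}e(X_t)\,dt .$$

For $e(x)=x^\alpha$ the identity says that expected discounted tax savings agree. If the policy is run as a credit per unit abated, the two policies have the same fiscal cost.

*Proof.* Put $\rho=r+\delta$ and $\omega=\delta/\rho$, and replace $r$ by $\rho$ in (2.1).

*Step 1: optimality condition.* For bounded $\tau$, the functional $J$ is continuous, strictly concave and coercive on the nonnegative progressive processes in $L^2(e^{-rt}dt\otimes\mathbf P)$. So an optimizer exists. The perturbations used in Appendix A change $X_t$ by at most a constant times $e^{-\delta t}$. Moreover,
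$$e^{-\delta t}f(X_t)\le e^{-\delta t}f(x_0e^{-\delta t})\le e(x_0)/x_0 .$$
The argument of Appendix A therefore gives $\gamma=g(\lambda)$. Conversely, its sufficiency proof applies to any cumulative tax for which the candidate has finite savings $\mathbb E\int e^{-rt}e(X_t)dL_t$, because $xf(x)\le e(x)$.

*Step 2: the level inequality.* The process $Y_t=e^{\delta t}X_t$ is nondecreasing, with $\dot Y_t=e^{\delta t}\gamma_t$. Let $\theta_y$ be its passage times. Put $d_y=e^{-\rho\theta_y}$ and $p_y=d_y\lambda_{\theta_y}$, both equal to zero if $\theta_y=\infty$. Define
$$\nu(dy)=\mathbb E\int e^{-\rho t}f(X_t)\mathbf 1_{\{Y_t\in dy\}}dL_t,\qquad P(y)=\nu((y,\infty)),\qquad D(y)=\mathbb E\,d_y .$$
Capital income equals $\int y\,\nu(dy)$, which is finite. As in Lemma 3.1, $p_y\ge d_y$ and $P(y)=\mathbb E\,p_y$. The analogue of (3.4) is
$$d_a-d_b\ge\int_a^b\frac{2\kappa\rho\,d_y^{2+\omega}}{p_y-d_y}\mathbf 1_{\{d_y>0\}}\,dy .$$
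By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\Big[\frac{d_y^{2+\omega}}{p_y-d_y};\,d_y>0\Big]\ge\frac{(\mathbb E\,d_y^{1+\omega/2})^2}{P(y)-D(y)}\ge\frac{D(y)^{2+\omega}}{P(y)-D(y)} .$$
So (3.3) holds with the integrand $\rho D^{1+\omega}/g(P/D)$.

*Step 3: the schedule.* As in Appendix B, let $\hat Y$ solve
$$\frac d{dt}\hat Y_t=e^{\delta t}g(e^{\rho t}P(\hat Y_t)),\qquad\hat Y_0=x_0,$$
and put $\hat X_t=e^{-\delta t}\hat Y_t$. Wherever $D(\hat Y_t)>e^{-\rho t}$, the new integrand times the speed of $\hat Y$ is at least $\rho e^{-\rho t}$. The proof of (3.8) thus gives $D(\hat Y_t)\le e^{-\rho t}$, and hence $D\le\hat D$.

Define $\hat L$ by letting $e^{-\rho t}f(\hat X_t)d\hat L_t$ be the image of $\nu$ under the hitting times of $\hat Y$. As in Lemma 3.2, this reproduces $\nu$, and hence capital income. It also gives $\hat\lambda_t=e^{\rho t}P(\hat Y_t)$, so that $\hat\gamma=g(\hat\lambda)$.

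It remains to check that the savings are finite. For $e=x^\alpha$ they equal $\alpha^{-1}\int y\,\nu(dy)$. In the other case $f$ is bounded, so $\lambda\le M$ for some constant $M$. Then $P\le MD$, and hence $\hat\lambda\le M$. Consequently $\hat X$ is bounded and $f(\hat X)$ is bounded away from zero. Finiteness follows from
$$\int e^{-rt}f(\hat X_t)d\hat L_t=\nu([x_0,\infty))+\delta\int_0^\infty e^{-rt}\hat\lambda_t\,dt<\infty .$$
By Step 1, $\hat X$ is optimal.

*Step 4: abatement.* Path by path,
$$\int_0^\infty e^{-rt}\big(e(X_t)-e(x_0e^{-\delta t})\big)dt=\int_{x_0}^\infty\Phi_y(d_y)\,dy,\qquad\Phi_y(d)=\frac1\rho\int_0^df(yz^{\omega})\,dz .$$
Each $\Phi_y$ is nondecreasing and concave. Hence $\mathbb E\,\Phi_y(d_y)\le\Phi_y(D(y))\le\Phi_y(\hat D(y))$. Integrating over $y$ completes the proof. ∎

### 6.2. Finite horizon

Return to the setting of Section 2, and suppose that the plant closes at time $T$ with no residual value. Then statement (c) of Theorem 3.3 is false. A schedule on $[0,T]$ with $B<e^{-rT}/f(x_0)$ has $\lambda<1$ and induces no investment. A rare high tax with the same present value does induce some. With an infinite horizon, a sufficiently long delay takes the place of this lottery.

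Under (C), the bound (3.7) survives for all levels at which its right side is below $T$. To see this, stop the matching schedule at $T$ and add a final levy $e^{rT}P(\hat X_T)/f(\hat X_T)$. This leaves $\hat\lambda$ and $\hat X$ unchanged on $[0,T)$. It does not raise the present value, because $f$ is nonincreasing.

## 7. Conclusion

For a risk-neutral producer with fixed output, durable capital and an infinite horizon, we have determined when a random carbon tax can always be replaced by an announced one without loss. The answer depends only on the shape of the transaction costs, and it is positive for the quadratic costs of [7]. In that case every form of tax risk amounts to a risk of repeal, and the best policy of a given present value is announced in advance and starts with a grace period.

Several questions remain open. We do not know whether dominance at equal present value of the tax rate holds under depreciation. Noise in the capital stock, endogenous output, a cap on the tax rate and heterogeneous producers also lie outside our argument.

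## Appendix A. Proof of Lemma 2.2

For progressively measurable $\eta\ge0$, Tonelli's theorem and (2.1) give
$$\mathbb E\int e^{-rt}f(X_t)\Big(\int_0^t\eta_s\,ds\Big)dL_t=\mathbb E\int_0^\infty e^{-rt}\lambda_t\eta_t\,dt .\tag{A.1}$$

*Existence.* The first term of $J$ lies in $[0,e_0B(L)]$, and $c$ is superlinear. So the superlevel sets of $J$ are uniformly integrable in $L^1(e^{-rt}dt\otimes\mathbf P)$. They are convex.

They are also closed. Along a subsequence, $L^1$-convergence gives convergence of $\gamma$ almost everywhere and locally uniform convergence of $X$ almost surely. Dominated convergence then applies to the first term of $J$, and Fatou's lemma to the second. The superlevel sets are therefore weakly compact, and $J$ attains its maximum. Strict convexity of $c$ gives uniqueness.

*Necessity.* Perturb the optimizer in a direction $\eta$ with $|\eta|\le1$ and $\eta\ge-\gamma$, supported in $\{t\le n,\ \gamma_t\le n\}$. Dominated convergence and (A.1) give
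$$\mathbb E\int_0^\infty e^{-rt}\big(\lambda_t-c'(\gamma_t)\big)\eta_t\,dt\le0 .$$
Hence $\lambda\le c'(\gamma)$ almost everywhere, with equality where $\gamma>0$. This means $\gamma=g(\lambda)$.

*Sufficiency.* Let $\gamma=g(\lambda)$. Since $f(x)(x-x_0)\le e_0$, (A.1) shows that $\mathbb E\int e^{-rt}\lambda_t\gamma_tdt<\infty$. As $c(\gamma)\le\lambda\gamma$, the strategy is admissible. For any admissible $\tilde\gamma$ we have
$$\lambda\tilde\gamma-c(\tilde\gamma)\le\lambda\gamma-c(\gamma),$$
so $e^{-rt}\lambda\tilde\gamma$ is integrable as well. Concavity of $e$ and (A.1) yield
$$J(\tilde\gamma)-J(\gamma)\le\mathbb E\int_0^\infty e^{-rt}\big(\lambda_t(\tilde\gamma_t-\gamma_t)-c(\tilde\gamma_t)+c(\gamma_t)\big)dt\le0 .$$

*Positivity of $f(X)$.* We have $e^{-rt}\lambda_t\le f(X_t)N_t$, where $N_t=\mathbb E[\int e^{-rs}dL_s\,|\,\mathcal F_t]$ has locally bounded paths. Suppose that $f(X)$ first vanishes at a finite time. Then $\lambda<1$ on an interval just before that time. So $X$ is constant on this interval, which is a contradiction. ∎

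## Appendix B. Proof of Lemma 3.2(i)

The right side of (3.5) is nonincreasing in the state. The distance between two solutions is therefore nonincreasing, which gives uniqueness.

Let $X^n$ solve (3.5) with $P_n$. The derivatives $\dot X^n$ are locally bounded, uniformly in $n$. Every subsequence thus has a further subsequence along which $X^n\to Z$ locally uniformly and $\dot X^n\to\dot Z$ weakly on bounded intervals. Let $N$ be the countable set consisting of $x_0$ and the discontinuity points of $P$.

If $Z_t\notin N$, monotonicity gives $P_n(X_t^n)\to P(Z_t)$. So $Z$ satisfies (3.5) at almost all such times.

On $\{t:Z_t\in N\}$ we have $\dot Z_t=0$ almost everywhere. Right-continuity of $P$ gives $\liminf_nP_n(X^n_t)\ge P(Z_t)$. By Fatou's lemma,
$$0=\dot Z_t\ge g(e^{rt}P(Z_t))\ge0$$
almost everywhere on this set. Hence $Z$ solves (3.5), and uniqueness gives convergence of the whole sequence.

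For existence, apply this argument to the continuous functions $P_n(y)=n\int_y^{y+1/n}P$, for which Peano's theorem provides solutions. ∎
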